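# Punishment without memory: when patient Q-learners deter price cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

High prices set by memoryless Q-learners are commonly read as a failure to optimize, on the ground that such algorithms cannot punish. We show that updating the Q-values is itself a punishment. We study a symmetric duopoly with deterministic profits. The learner shares the firms' discount factor δ, has stopped exploring, keeps updating, and holds Q-values near the monopoly level. If an explicit index is negative, the rival's total discounted gain from any strategy stays bounded as δ → 1. Two such learners posting the monopoly price then form an approximate Nash equilibrium. The index is negative in the logit market of Calvano et al. and in a homogeneous-good market. Learners reach this equilibrium from a common optimistic Q-matrix. In the homogeneous-good market they also reach it with high probability from a range of lower valuations, under a suitable schedule of independent exploration. Memory reverses the conclusion: patient learners can be exploited when their memory is long in the logit market, or one period or more on fine homogeneous-good grids.

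*Keywords-* Algorithmic collusion, Q-learning, repeated games, deterrence.

## 1 Introduction

Firms increasingly leave pricing to software that learns from its own profits. Whether the resulting prices are collusive depends on more than their level. In the definition of Harrington [2018], they must be sustained by a link between a firm's current conduct and its rivals' future conduct.

Calvano et al. [2020b] (henceforth CCDP) report that Q-learners that observe past prices charge high prices and answer price cuts with temporary price wars. Lambin [2024] shows that the same algorithms charge even higher prices once their memory is removed. He infers that punishments are not what sustains these prices, and concludes that autonomous collusion still lacks a conclusive proof. Both sides of this debate accept that a memoryless algorithm cannot punish. The same premise underlies the criticism of Waltman and Kaymak [2008] in CCDP.

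This paper shows that the premise fails as long as the algorithm keeps updating. We treat the learning rule as a strategy of the repeated game, and ask how much a fully informed rival can earn against it. Our results concern two symmetric firms with deterministic profits. They evaluate deviations after exploration has ended, for a discount factor close to one.

- **Deterrence.** A memoryless learner with Q-values near the monopoly level holds any rival to a bounded total gain when an explicit index is negative (Theorem 1). A converse makes this threshold sharp in all our examples. The condition holds for the demand system, price grid and learning rate of CCDP. Apart from a borderline case, no other common price is an approximate equilibrium (Proposition 1).
- **Learning.** Under the same condition, identical optimistic learners that never explore reach an approximate equilibrium at the monopoly price (Corollary 1). In a homogeneous-good market, so do learners that explore independently on a suitable schedule, with high probability, from almost every common valuation level in a wide interval (Theorem 2).
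- **Memory.** Memory can destroy this deterrence (Theorem 3). On a fine homogeneous-good grid, a rival obtains no more than about half of the industry's monopoly profit against a memoryless learner. Against a learner with one period of memory it obtains about three quarters or more, even if the learner's initial Q-matrix encodes a subgame-perfect punishment.

The closest antecedent is Conjeaud [2026]. He observes that a greedy Q-learner reacts to abuse much as tit-for-tat does, and studies a game in which firms choose exploration rates. We allow deviations to every repeated-game strategy, as in the learning equilibria of Brafman and Tennenholtz [2004]. Manipulation of learners is studied by Brafman and Tennenholtz [1996], by Deng et al. [2019] for no-regret algorithms, and by Arslantas et al. [2024] for myopic Q-learners. The idea that a running account of payoffs can discipline an opponent goes back at least to Smale [1980]. The resemblance between Q-learning and the aspiration learning of Karandikar et al. [1998] is noted by Banchio and Mantegazza [2022].

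Other theoretical work describes play between two learners. Banchio and Mantegazza [2022] explain memoryless cooperation by correlated estimates. Xu and Zhao [2026] show that it eventually collapses under rare but permanent exploration. With memory, Bertrand et al. [2025] and Liu et al. [2026] obtain cooperative policies in the prisoner's dilemma. These results do not bound what an unrestricted deviator earns against an algorithm that keeps learning.

Section 2 revisits the memoryless test. Section 3 contains the theory, and Section 4 applies it to CCDP. Section 5 draws policy implications and Section 6 concludes. The two longer proofs are in the appendix.

## 2 The memoryless test reexamined

### 2.1 A Q-matrix records past profits

A memoryless learner has no state variable, but its Q-values depend on its past profits, and so on its rival's past prices. Consider two prices. Undercutting the high price earns the rival an extra $g$ and costs the learner $\ell>g$. A period in which both firms price low costs each of them $d$.

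Suppose a patient learner with learning rate $\alpha$ values both prices at the collusive level. One undercut lowers the Q-value of the high price by about $\alpha\ell$. The learner then posts the low price until that Q-value has fallen as much. This takes about $\ell/d$ periods, which cost the rival about $\ell$. The rival therefore pays back the damage it caused.

There is also a second effect. Both Q-values end up lower, so the learner tolerates a little more undercutting in the future. This tolerance is worth $\alpha g$ to the rival. Theorem 1 confirms that the threshold for deterrence is $(1+\alpha)g=\ell$.

### 2.2 What would count as collusion?

We ask three things. The algorithms should post the monopoly price. No firm should gain appreciably by replacing its algorithm with any other strategy. Finally, this should be due to the algorithm's reaction. For a memoryless learner the last point is immediate: once its Q-matrix is frozen it posts a constant price, and can be undercut forever.

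## 3 A theory of deterrence by learning

### 3.1 Stage game and notations

Two firms choose prices in a set $\mathcal P$ of size $m$. A firm posting $a$ against $b$ earns $\pi(a,b)$. We maintain the following assumption.

**Assumption 1.** *Joint profit $\pi(a,b)+\pi(b,a)$ has a unique maximizer $(M,M)$, which is not a Nash equilibrium of the stage game.*

Write $\pi_M=\pi(M,M)$ and $L=\max_{a,b}|\pi(a,b)-\pi_M|$. When the learner posts $a$ and the rival posts $b$, the learner's loss and the rival's gain are
$$\ell(a,b)=\pi_M-\pi(a,b),\qquad g(a,b)=\pi(b,a)-\pi_M .$$
Both vanish at $(M,M)$, and $g<\ell$ at every other pair. Define
$$\theta_a=\max_{b:\ \ell(a,b)>0}\frac{g(a,b)}{\ell(a,b)},\qquad \Theta=\sum_{a\in\mathcal P}\theta_a,\qquad \theta^*=\max_a\theta_a. \tag{1}$$
Thus $\theta_a$ is the rival's best return per unit of damage done to price $a$. Assumption 1 gives $0<\theta_M<1$. For $a\ne M$, taking $b=a$ shows that $-1\le\theta_a<1$.

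Our running example is the *homogeneous-good market*, similar to that of Calvano et al. [2023]. Prices net of cost are $\{0,1/n,\dots,1\}$ with $n\ge3$. One unit is sold by the cheaper firm, and ties are split. Then $M=1$ and $\pi_M=1/2$. Writing $a^-=\max(a-1/n,0)$, we have $\theta_a=2a^--1$, so
$$\Theta=-2,\qquad \theta^*=\theta_M=1-2/n. \tag{2}$$

### 3.2 Q-learning as a strategy

The state $s_t$ of a learner with memory $k$ is the list of the last $k$ price pairs. After posting $a_t$ against $b_t$, it changes one entry of its Q-matrix:
$$Q_{t+1}(s_t,a_t)=(1-\alpha)Q_t(s_t,a_t)+\alpha\Big(\pi(a_t,b_t)+\delta\max_aQ_t(s_{t+1},a)\Big). \tag{3}$$
The learning rate $\alpha\in(0,1)$ is constant. With probability $\epsilon_t$ the learner explores, drawing a price uniformly. Otherwise it posts its greedy price, which maximizes $Q_t(s_t,\cdot)$, with ties broken by a fixed rule. It is *greedy* if it no longer explores but still applies (3). It is *memoryless* if $k=0$, in which case we omit the state.

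Firms discount with the same $\delta$, and a firm's *average profit* is $(1-\delta)\sum_t\delta^t\pi_t$. Following Radner [1980], two learners form a *$\zeta$-equilibrium* if neither firm can raise its average profit by more than $\zeta$ with any other strategy, even knowing the other's Q-matrix.

A Q-matrix is *$R$-close to $v$* if all its entries are within $R$ of $v/(1-\delta)$. We write $\ell_t=\ell(a_t,b_t)$ and $g_t=g(a_t,b_t)$, and work with the shortfalls $x_t=\pi_M/(1-\delta)-Q_t$. A greedy memoryless learner posts a price with the smallest shortfall $z_t=\min_ax_t(a)$, and (3) becomes
$$x_{t+1}(a_t)=z_t+\alpha\big(\ell_t-(1-\delta)z_t\big). \tag{4}$$

### 3.3 Memoryless algorithms: punishments explained

**Theorem 1.** *Consider a greedy memoryless learner whose Q-matrix is $R$-close to $\pi_M$.*

*(i) Suppose $\Theta+\alpha\theta^*<0$. There is $\eta>0$, depending only on the stage game and $\alpha$, such that for every $\delta\in[1/2,1)$ and every sequence of rival prices,*
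$$\sum_{t\ge0}\delta^tg_t\ \le\ \frac{2mR}{\alpha}+(m+2)L-\eta\sum_{t\ge0}\delta^t\,\mathbf 1\{(a_t,b_t)\ne(M,M)\}. \tag{5}$$

*(ii) Suppose $\Theta+\alpha\theta_M>0$. There is $\gamma>0$ such that, for each $R$ and all $\delta$ close enough to one, the rival can secure an average profit of at least $\pi_M+\gamma$.*

*Proof of (i).* Put $\lambda_a=\theta_a+\kappa$, $\Lambda=\sum_a\lambda_a$ and $\lambda^*=\max_a\lambda_a$. Take $\kappa>0$ so small that $\lambda^*<1$ and $\Lambda+\alpha\lambda^*\le0$.

Let $\mu\in[\lambda_a,\lambda^*]$ and $(a,b)\ne(M,M)$. If $\ell(a,b)>0$, then $g\le\theta_a\ell<\mu\ell$. Otherwise $g<\ell\le\mu\ell$. By compactness, some $\eta>0$ satisfies
$$g(a,b)+\eta\,\mathbf 1\{(a,b)\ne(M,M)\}\le\mu\,\ell(a,b)\quad\text{for all }a,b\text{ and }\mu\in[\lambda_a,\lambda^*]. \tag{6}$$

Let $F_t=\max(0,z_0,\dots,z_t)$, and define
$$\varphi_a(x;F)=\lambda_aF+\lambda_a(x-F)^+-\lambda^*(F-x)^+,\qquad \Phi_t=\sum_a\varphi_a(x_t(a);F_t).$$
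The function $\varphi_a(\cdot;F)$ has slope $\lambda^*$ below $F$, and equals $\lambda_ax$ above $F$.

If $F_{t+1}>F_t$, all entries of $x_{t+1}$ are at least $F_{t+1}$. So in every case $\Phi_{t+1}$ can be evaluated with $F_t$ in place of $F_{t+1}$. Only entry $a_t$ moves, and (4) gives
$$\Phi_{t+1}-\Phi_t=\mu_t\,\alpha\big(\ell_t-(1-\delta)z_t\big)\quad\text{for some }\mu_t\in[\lambda_{a_t},\lambda^*]. \tag{7}$$
We may take $\mu_t=\lambda^*$ unless $x_{t+1}(a_t)>F_t$.

We need three bounds.

First, $\Phi_0\ge-mR$.

Second, each entry either has its initial value or was last set by (4). Hence $x_t(a)\le F_t+R+\alpha L$, and $\Phi_t\le\Lambda F_t+m(R+\alpha L)$.

Third, $\mu_tz_t\le\lambda^*F_{t+1}+2L$. This is clear unless $\mu_t$ and $z_t$ are both negative. In that case $x_{t+1}(a_t)>F_t\ge0$, so (4) and $\delta\ge1/2$ give $|z_t|\le2L$, while $|\mu_t|\le1$.

The Q-values are bounded over time, so we may sum (7) by parts:
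$$\begin{aligned}\sum_t\delta^t\mu_t\ell_t&=-\frac{\Phi_0}{\alpha}+(1-\delta)\sum_t\delta^t\Big(\frac{\Phi_{t+1}}{\alpha}+\mu_tz_t\Big)\\&\le\frac{2mR}{\alpha}+(m+2)L+\frac{\Lambda+\alpha\lambda^*}{\alpha}(1-\delta)\sum_t\delta^tF_{t+1}.\end{aligned}$$
The last term is nonpositive, and (6) yields (5). □

*Proof of (ii).* Let $b_a$ attain the maximum in (1), and put $\ell_a=\ell(a,b_a)$. Fix $0<f<\min_a\ell_a/4$ and let $X=f/(1-\delta)$. The rival answers $a$ with $b_a$, except that it matches $M$ when $x_t(M)\ge X$. Below, $O(1)$ terms are bounded as $\delta\to1$, and the constants in $O(f)$ depend only on the stage game and $\alpha$.

For $\delta$ near one we have $X>R$. Then $x_t(M)\le X+\alpha L$ at all dates, so all entries stay in $[-R,X+2\alpha L]$ and $|(1-\delta)z_t|\le2f$. Each answer $b_a$ raises $x(a)$ by $\alpha(\ell_a+O(f))\ge\alpha\ell_a/2$.

Let $T$ be the first date with $z_T\ge X$. Before $T$, price $a$ is posted $(1+O(f))X/(\alpha\ell_a)+O(1)$ times, and each time the rival gains $\theta_a\ell_a$. In particular $\delta^T=1-O(f)$. The discounted gain before $T$ is therefore $(\Theta+O(f))X/\alpha+O(1)$.

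From $T$ on, prices other than $M$ are posted $O(1)$ times, and $x_t(M)=X+O(1)$. Whenever $M$ is posted,
$$g_t=\theta_M\ell_t=\theta_M\Big(\frac{x_{t+1}(M)-x_t(M)}{\alpha}+(1-\delta)x_t(M)\Big).$$
The discounted sum of these gains is $\theta_M\delta^TX+O(1)$.

The total gain is $(\Theta+\alpha\theta_M+O(f))X/\alpha+O(1)$. Choose $f$ small and multiply by $1-\delta$. □

When $\theta^*=\theta_M$, the theorem leaves only the boundary case open. Inequality (5) also describes best replies. A strategy that earns at least the collusive profit must play $(M,M)$ in all but a bounded discounted number of periods.

Lower prices do not have this property. Let $\underline\pi=\max_a\min_b\pi(a,b)$.

**Proposition 1.** *Let $p\ne M$ satisfy $\pi(p,p)\ne\underline\pi$. There is $\gamma>0$ such that, for each $R$ and all $\delta$ close enough to one, the rival can secure an average profit of $\pi(p,p)+\gamma$ against any greedy memoryless learner whose Q-matrix is $R$-close to $\pi(p,p)$.*

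*Proof.* If $\pi(p,p)<\underline\pi$, the rival posts a price that guarantees $\underline\pi$.

Otherwise, it matches $M$ and answers every other price so as to minimize the learner's profit. Until $M$ is posted, the entry in use is at least $Q_0(M)$, and it falls by at least $\alpha(\pi(p,p)-\underline\pi-(1-\delta)R)$. So $M$ is posted within a number of periods that is bounded in $\delta$. Its Q-value then rises, and it is posted forever. The rival's average profit tends to $\pi_M>\pi(p,p)$. □

### 3.4 Reaching the equilibrium

The simplest route is optimistic initialization, as in Asker et al. [2022], combined with the symmetric exploitation phase of Lambin [2024].

**Corollary 1.** *Suppose $\Theta+\alpha\theta^*<0$ and $\delta\ge1/2$. Two greedy memoryless learners have the same tie-breaking rule and the same Q-matrix, with all entries at least $\pi_M/(1-\delta)$. From some date on, they post $M$ and form a $(1-\delta)(3m+2)L$-equilibrium.*

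*Proof.* The learners always post the same price, so $x_t(M)\le0$ throughout. A price $a\ne M$ is thus posted only when $x_t(a)\le0$. Each posting raises $x(a)$ by at least $\alpha\ell(a,a)>0$, to a value at most $\alpha L$. Hence $M$ is eventually posted forever, and $x_t(M)\to0$. The other shortfalls must end in $[0,\alpha L]$. Apply (5) with $R=\alpha L$. □

This argument relies on exact synchronization. The next result allows different Q-matrices and independent experiments. A *round* consists of three steps:

1. $\lceil(1-\delta)^{-1/2}\rceil$ periods with exploration rate $1$;
2. $T$ periods with rate $\epsilon$;
3. $\lceil\tau/(1-\delta)\rceil$ periods with rate $0$.

After $J$ rounds, the rate stays at zero.

**Theorem 2.** *In the homogeneous-good market, fix $\alpha\in(0,1)$, $R\ge0$, $\zeta>0$ and an irrational $v_0\in(n^{-1/2},1/2)$. There are $J,T,\epsilon,\tau$ such that the following holds for all $\delta$ close enough to one. Two memoryless learners start from any Q-matrices that are $R$-close to $v_0$, and explore independently on this schedule. With probability at least $1-\zeta$, at every date after exploration ends they post the monopoly price and form a $\zeta$-equilibrium.*

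The proof, in Appendix A, treats the exact stochastic process.

### 3.5 Algorithms with memory: deterrence lost

The mechanism behind Theorem 1 is that the rival must wear down the Q-values of all prices equally, including the low prices against which it loses money. With memory, it must wear down all the state–price entries in use. But the rival now chooses which states occur. By varying its undercuts it creates many states that follow a profitable period, and these come to dominate the count.

A *menu* is a set $E$ of pairs $(a,b)$ with $\ell(a,b)>0$ that contains at least one pair for each $a\in\mathcal P$. Let $\bar g(E)$ be the unweighted average of $g$ over $E$.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\zeta>0$. In each case below, for every $R$ and all $\delta$ close enough to one, the rival can secure the stated average profit against any greedy learner with memory $k$ whose Q-matrix is $R$-close to $\pi_M$.*

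*(i) In any market, for any menu $E$ and all large enough $k$:* $\quad\pi_M+\bar g(E)-\zeta$.

*(ii) In the homogeneous-good market, for any $k\ge1$ and all large enough $n$:* $\quad\dfrac{2k+1}{2k+2}-\zeta$.

The proof is in Appendix B. As an illustration, consider the rule "post 0 if the last two prices differed, and 1 otherwise" in the homogeneous-good market. It is a subgame-perfect equilibrium for $\delta\ge1-2/n$, and its true Q-matrix is $1$-close to $\pi_M$. If this matrix is frozen, a rival earns at most $1/2$. If it keeps being updated, a patient rival on a fine grid secures nearly $3/4$.

## 4 Numerical application

In CCDP,
$$\pi(a,b)=\frac{(a-1)e(a)}{1+e(a)+e(b)},\qquad e(a)=\exp\big(4(2-a)\big).$$
There are 15 equally spaced prices from 1.4277 to 1.9702, and $\alpha=0.15$. The monopoly price on this grid is $M=1.9314$, with $\pi_M=0.3375$.

Assumption 1 holds. Joint profit minus $2\pi_M$ has the sign of $h(a)+h(b)$, where $h(a)=(a-1-2\pi_M)e(a)-\pi_M$. This function is single-peaked, vanishes at $M$, and is negative at both neighbors of $M$. The best undercut of $M$ earns $0.414$.

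Table 1 evaluates (1).

| $a$ | $b_a$ | $\theta_a$ | $a$ | $b_a$ | $\theta_a$ | $a$ | $b_a$ | $\theta_a$ |
|---|---|---|---|---|---|---|---|---|
| 1.43 | 1.43 | −1.00 | 1.62 | 1.47 | −0.41 | 1.82 | 1.70 | 0.35 |
| 1.47 | 1.43 | −0.89 | 1.66 | 1.51 | −0.29 | 1.85 | 1.78 | 0.55 |
| 1.51 | 1.43 | −0.77 | 1.70 | 1.54 | −0.15 | 1.89 | 1.85 | 0.79 |
| 1.54 | 1.43 | −0.64 | 1.74 | 1.58 | 0.00 | 1.93 | 1.89 | 0.96 |
| 1.58 | 1.43 | −0.52 | 1.78 | 1.66 | 0.16 | 1.97 | 1.89 | 0.95 |

*Table 1: Return per unit of damage in the market of CCDP.*

We obtain $\Theta\approx-0.92$ and $\theta^*=\theta_M\approx0.96$, so $\Theta+\alpha\theta^*\approx-0.78$. Patient memoryless learners therefore deter deviations from the monopoly price. No symmetric profit equals $\underline\pi\approx0.2041$, so Proposition 1 applies to every other price.

For Theorem 3, take the 14 undercuts of the highest price, together with the static best reply to each other price. This menu has $\bar g(E)\approx0.017$. Against a patient learner with long memory, a rival can thus earn about 5% more than the collusive profit.

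## 5 Policy implications

Within the regime we study, three lessons follow.

First, removing memory is not a valid control for the absence of punishment. Hiding rivals' prices from an algorithm can even create deterrence, since it may move the market from the setting of Theorem 3 to that of Theorem 1. This adds to the reasons given by Lambin [2024] for doubting that remedy.

Second, deviation tests such as those proposed by Calvano et al. [2020a] should leave updating switched on whenever the deployed algorithm does. A test on a frozen Q-matrix can err in both directions. It misses the punishments of a memoryless learner, and it can certify a threat that a learner with memory would abandon.

Third, prices that are never posted in equilibrium matter. If no reply to $a$ earns more than $\pi_M-\kappa$, with $\kappa>0$, then $\theta_a\le-\kappa/L$. Every other term of $\Theta$ is below one, so a grid with enough such low prices always satisfies the deterrence condition. Conversely, deleting the two lowest prices from the grid of CCDP gives $\Theta\approx0.45$, and deterrence fails.

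## 6 Conclusion

A patient Q-learner without memory can enforce the monopoly price against arbitrary deviations, using only its own profits. Two such learners can arrive at this arrangement without communication and without any programmed threat. Giving them memory can undo the enforcement.

The equilibria are approximate, and we do not claim that they are subgame perfect. Bound (5) is too coarse to be informative at $\delta=0.95$. Theorem 2 uses a schedule chosen for the proof, and does not cover the exponential schedule of CCDP. We therefore do not establish that the outcomes of existing simulations are equilibria, only that lack of memory does not rule this out. Deterrence under permanent exploration remains open.

# APPENDIX

## A Proof of Theorem 2

For firm $i$, put $u_i=Q_i/\alpha$ and $W_i=\max_au_i(a)$. Call $W_i-\min_au_i(a)$ its *span*, and $v_i=(1-\delta)\max_aQ_i(a)$ its *aspiration*. Posting $a$ and earning $\pi$ changes $u_i(a)$ by
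$$\pi-v_i+\alpha\big(W_i-u_i(a)\big). \tag{8}$$
While $v_i\in[0,1]$, in each period $W_i$ moves by at most 1, the span grows by at most 1, and $v_i$ moves by at most $1-\delta$.

Fix an irrational $v\in(n^{-1/2},1/2)$, and $c>0$ such that all profits differ from $v$ by at least $2c$. A firm is *satisfied* in a period if it earns more than $v$. The firms are *locked at $p$* if both greedy prices equal $p$ and $p/2>v$. Without exploration or a lock, a satisfied firm has the strictly lower price, and its rival earns zero.

The next two lemmas concern a bounded number of periods, during which both aspirations are $v+o(1)$ as $\delta\to1$. Replacing $v_i$ by $v$ in a sum of increments (8) then causes an error $o(1)$. Constants $C,C_1,C_2$ depend only on $n$ and $v$.

**Lemma 1.** *There is $G^*$, and for each $G$ there are $G'$ and $N$, with the following property. Suppose both spans are at most $G$ at the start of an interval with no exploration and no lock. Then they are at most $G'$ throughout, and at most $G^*$ after the first $N$ periods.*

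*Proof.* *Step 1: if both spans are at most $G$, a firm keeps its price for at most $C(G+1)$ further periods.*

Suppose firm $i$ keeps price $b$. Its entry cannot fall by more than $G+1$ in the meantime.

If some price satisfies the other firm $j$ against $b$, the entry of that price never falls. Each unsatisfying price of $j$ is then posted at most $G/c+1$ times. In all other periods $i$ earns zero and its entry falls by at least $c$. The bound follows.

If no price satisfies $j$, its span stays at most $\max(G,1)$. All its entries therefore fall by $\Delta+O(G+1)$, where $\Delta$ is the fall of $W_j$. So $j$ posts $a$ in $\Delta/(v-\pi(a,b))+O(G+1)$ periods, and the entry of $i$ changes by
$$\Delta\sum_a\frac{\pi(b,a)-v}{v-\pi(a,b)}+O(G+1).$$
The sum is negative. This is clear if $b<v$. If $b>v$, then $b-1/n<v$, because undercutting does not satisfy $j$. The terms with $a>b$ then total less than $1/v$. Each of the $nb+1$ other terms is at most $-1$, and $1/v<nv<nb$. Hence $\Delta=O(G+1)$, and the bound follows again.

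*Step 2: spans stay bounded.*

Call firm $i$ *raised* if $W_i$ exceeds its running minimum since the start of the interval. Call a date *calm* if neither firm is raised. At a calm date, each entry either has its initial value or lies within 1 of $W_i$. So spans are at most $\max(G,1)$.

A *spell* of a firm starts with a satisfied period that makes it raised, and lasts until it is no longer raised. Its price is constant during the spell, because only that entry exceeds the running minimum.

Start from a calm date at which a spell begins. When this spell ends, either the date is calm or the other firm is in a spell that began during it. That second spell began with a satisfied period, so its price is strictly lower. The same alternative holds when the second spell ends, and so on. A calm date is therefore reached after at most $m$ spells.

Spans grow by at most 1 per period. Applying Step 1 to each spell shows that consecutive calm dates are at most $C_1(G+1)$ apart. Spans are thus at most $G'=C_2(G+1)$.

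*Step 3: the initial entries are forgotten.*

By Steps 1 and 2, each maximal run of one price by one firm has length $t\le C(G'+1)$. The entry in use starts as the largest and ends no higher than another entry, so its net change is nonpositive. This change equals a multiple of $1/(2n)$, minus $tv$, plus $o(1)$. Since $v$ is irrational, it is at most $-c'$ for some $c'>0$ depending on $G$.

Spans being bounded, both $W_i$ fall by more than $G$ in bounded time. At the next calm date no entry has its initial value, so both spans are at most 1. Restarting Step 2 at that date gives the claim with $G^*=2C_2$. □

**Lemma 2.** *Fix an integer $K>G^*/c$ and a bound on the initial spans. Let the firms explore at rate $\epsilon$ for $T=\lceil\epsilon^{-2K-1}\rceil$ periods. With probability tending to one as $\delta\to1$ and then $\epsilon\to0$, a lock occurs and the first lock lasts until the end.*

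*Proof.* Cut time into blocks of $w=\lfloor\epsilon^{-1/2}\rfloor$ periods, and put $r=4K+2$. Call a period *exploring* if at least one firm explores. The probability that some block has more than $r$ exploring periods is at most $T(2\epsilon w)^{r+1}$, which tends to zero.

Outside this event, each complete block contains a stretch of at least $w'=(w-r)/(r+1)$ periods without exploration. At most $2r$ exploring periods separate consecutive stretches.

Suppose no lock occurs. Apply the first bound of Lemma 1 between exploring periods, and the second on each stretch. By induction, spans at the start of each stretch are bounded independently of $\epsilon$. For small $\epsilon$, they are at most $G^*$ at its end.

At any date with spans at most $G^*$, both firms draw $M$ in the next $K$ periods with conditional probability at least $(\epsilon/m)^{2K}$. Each such period raises both entries of $M$ by at least $c$, so this produces a lock. Start such a trial at each successive date with spans at most $G^*$, leaving $K$ periods between trials. In the absence of a lock, at least $T/(3w)$ trials fail. The probability of this is at most $(1-(\epsilon/m)^{2K})^{T/(3w)}$, which tends to zero.

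Let the first lock be at $p$. With probability at least $1-2\epsilon w$, nobody explores in the next $w$ periods. Consider each firm's lead $\beta$ of $p$ over its other entries. By (8), a period without exploration raises $\beta$ by at least $c$, and an exploring period leaves at least $(1-\alpha)\beta-1$. So the lead is at least $cw'$ after each stretch, and at least $(1-\alpha)^{2r}cw'-2r$ until the next. This is positive for small $\epsilon$. □

*Proof of Theorem 2.* Put $\xi=\min\{1/(2n),\alpha\zeta/(4m)\}$. Choose $\tau$ such that $e^{-\alpha\tau}$ is rational and less than $\xi$. Consider a round that starts with both aspirations equal to $v+o(1)$ and with spans $O(1/(1-\delta))$.

The first step changes aspirations by $o(1)$. By (8), each gap $D_t=W_i-u_i(a)$ satisfies
$$\mathbb E[D_{t+1}\mid\text{past}]\le(1-\alpha/m)D_t+1.$$
Its expectation is therefore at most $m/\alpha+o(1)$ throughout the second half of the step. In particular, the spans at the end of the step are bounded in probability, uniformly in $\delta$.

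Fix an integer $K_0>10m/(\alpha\xi)$. With probability at least $1/2$, both gaps of $M$ are at most $5m/\alpha$ when $K_0$ periods of the step remain. If $v\le1/2-\xi$, drawing $(M,M)$ in all these periods locks the firms at $M$. So the first step ends in this lock with probability at least $q=m^{-2K_0}/2$.

Suppose the conclusion of Lemma 2 holds in the second step, with a lock at $p$. The lock persists in the third step, which takes both aspirations to
$$v'+o(1),\qquad v'=e^{-\alpha\tau}v+(1-e^{-\alpha\tau})\,p/2.$$
The level $v'$ is irrational and lies in $(v,1/2)$. If $p=M$, then $v'>1/2-\xi$. Above that level, $M$ is the only price at which a lock is possible.

Choose $J$ with $(1-q)^{J-1}<\zeta/2$. Only finitely many levels can arise in $J$ rounds, so one $K$ serves for all of them. Choose a bound on the spans, and then $\epsilon$, so that Lemma 2 applies and succeeds in every round with total probability above $1-\zeta/2$.

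With probability at least $1-\zeta$, the last round then starts above $1/2-\xi$, and exploration ends with bounded spans and a lock at $M$. From that date $M$ is posted forever, and both Q-matrices remain $R'$-close to $\pi_M$, where $R'=(\xi+o(1))/(1-\delta)$. By (2) and (5), no deviation raises average profit by more than $2m\xi/\alpha+o(1)<\zeta$. □

## B Proof of Theorem 3

### B.1 The rival's strategy

Fix a menu $E$, and let $\underline\ell$ and $\overline\ell$ be the smallest and largest losses on it. The rival always answers within $E$. After $k$ periods the state lies in $S=E^k$. We restart the clock there and keep only the $m|S|$ entries indexed by $S\times\mathcal P$. In this appendix, $O(1)$ terms are bounded uniformly in $\delta$ and time, but may depend on the market, $k$, $\alpha$ and $R$.

For a matrix of shortfalls $x$, put $Z(s)=\min_ax(s,a)$ and
$$(Bx)(s,a)=\min_{b:\ (a,b)\in E}\big\{\ell(a,b)+\delta Z(s\oplus(a,b))\big\},$$
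where $s\oplus(a,b)$ is the next state. The rival chooses a minimizing $b$. The entry in use then changes by $\alpha d_t$, where
$$d_t=(Bx_t-x_t)(s_t,a_t)=\ell_t+\delta Z_t(s_{t+1})-Z_t(s_t).$$
The rival thereby makes the learner run a damped form of real-time search (Korf [1990], Barto et al. [1995]), from which we borrow the next notion.

Call $x$ *consistent* if $x\le Bx$. Since $B$ is monotone, a consistent matrix stays consistent and its entries never decrease. Any state $s'=(e_1,\dots,e_k)$ can be reached from any $s$ in $k$ steps, so consistency implies
$$Z(s)\le\sum_{i=1}^k\delta^{i-1}\ell(e_i)+\delta^kZ(s'). \tag{9}$$
Writing $\underline x$ for the smallest entry, it follows that
$$\underline x\le x\le Bx\le(k+1)\overline\ell+\delta^{k+1}\underline x. \tag{10}$$

Finally, let $j_t=Z_{t+1}(s_{t+1})-Z_t(s_{t+1})$. For any matrix,
$$\sum_{t=t_1}^{t_2-1}d_t=\sum_{t=t_1}^{t_2-1}\big(\ell_t-(1-\delta)Z_t(s_{t+1})-j_t\big)+Z_{t_2}(s_{t_2})-Z_{t_1}(s_{t_1}). \tag{11}$$
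We have $j_t=0$ unless $s_{t+1}=s_t$. In that case $d_t=\ell_t-(1-\delta)Z_t(s_t)$, and $0\le j_t\le\alpha d_t$ provided $d_t\ge0$.

**Lemma 3.** *For $\delta$ close enough to one, $x_t$ is consistent after a number of periods that is bounded independently of $\delta$.*

*Proof.* The largest absolute entry grows by at most $L$ per period. We may thus assume $(1-\delta)|x_t|\le\underline\ell/2$ over the bounded horizon constructed below.

The constant matrix $\underline x_t$ is then consistent. A supremum of consistent matrices is consistent, so there is a largest consistent matrix $y_t\le x_t$. Its smallest entry is $\underline x_t$, and maximality gives $y_t=\min(x_t,By_t)$. Since $Bx_t\ge By_t\ge y_t$, we have $x_{t+1}\ge y_t$. So $y_t$ and $\underline x_t$ are nondecreasing. By (10), $\underline x_t\le By_t\le\underline x_t+C_0$, where $C_0=2(k+1)L$.

Let $D_t=\max(x_t-y_t)=\max(x_t-By_t)^+$. We must show that $D_t$ reaches zero. Fix $t$, and for $r\ge t$ define the matrix $h_r=D_t-(x_r-By_r)$. Using $Bx_r\le By_r+D_r$, induction on $r$ gives
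$$h_r\ge0,\qquad D_r\le D_t,\qquad h_{r+1}\ge(1-\alpha)h_r+By_{r+1}-By_r. \tag{12}$$
In particular, all entries of $x_r$ lie within $C_1=C_0+D_0$ of $\underline x_r$.

By (11), the sum of the entries rises by at least $\alpha\big((1-\alpha)\underline\ell N/2-C_1\big)$ in any $N$ periods. Hence there is $N$, independent of $\delta$, such that $\underline x$ rises by at least $C_0+1$ in any $N$ periods. Every entry of $By$ then rises by at least 1, and (12) gives $h_{t+N}\ge(1-\alpha)^N$. Therefore $D_{t+N}\le\max\{0,D_t-(1-\alpha)^N\}$. □

### B.2 Counting periods

Restart the clock once the matrix is consistent, so that $d_t\ge0$ from now on. Choose $\tau$ with $2Le^{-\tau}<\zeta/2$, and consider horizons $T\le\tau/(1-\delta)$.

Entries are now bounded below by $-O(1)$. By (10), for $\delta$ near one they differ from each other by at most $C_0$, and
$$d_t\le(k+1)\overline\ell+O(1-\delta)\le C_0. \tag{13}$$
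The average entry thus rises by at most $C_0/(m|S|)$ per period. Up to date $T+k+1$ we therefore have $(1-\delta)|Z_t|\le\omega$, where $\omega=2C_0\tau/(m|S|)$. In both parts of the theorem $\omega$ tends to zero, as $k$ or $n$ grows. We may assume $\omega\le\underline\ell/2$.

Put $\Sigma_T=\sum_{t<T}d_t$. All entries rise by the same amount up to $O(1)$, so for every $(s,a)$,
$$\sum_{t<T:\ (s_t,a_t)=(s,a)}d_t=\frac{\Sigma_T}{m|S|}+O(1). \tag{14}$$

The boundary term of (11) consequently lies between $-O(1)$ and $\Sigma_T/2+O(1)$. In each state at most one price can leave the state unchanged, so $\sum_{t<T}j_t\le\Sigma_T/m+O(1)$. Hence
$$\frac{\underline\ell-\omega}{1+1/m}\,T-O(1)\ \le\ \Sigma_T\ \le\ 4LT+O(1). \tag{15}$$

Every $k+1$ consecutive periods carry a definite amount of updating. Indeed,
$$\sum_{i=0}^k\delta^id_{t+i}=\sum_{i=0}^k\delta^i\ell_{t+i}+\delta^{k+1}Z_{t+k}(s_{t+k+1})-Z_t(s_t)-\sum_{i=0}^{k-1}\delta^{i+1}j_{t+i}.$$
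Use $Z_{t+k}\ge Z_t$, and apply (9) at date $t$ with $s=s_t$ and $s'=s_{t+k+1}$. The right side is then at least $\ell_t-(1-\delta)Z_t(s_t)-\sum_{i=0}^kd_{t+i}$. Therefore
$$\sum_{i=0}^kd_{t+i}\ge\underline\ell/4. \tag{16}$$

Given $S'\subset S$, call period $t$ *bad* if $s_t,\dots,s_{t+k}$ all belong to $S'$. Summing (16) over bad periods, and using (14) and (15), gives
$$\#\{t<T:\ t\text{ is bad}\}\le\frac{16L(k+1)}{\underline\ell}\,\frac{|S'|}{|S|}\,T+O(1). \tag{17}$$

*Part (i).* Write $\bar g=\bar g(E)$. Let $S'$ consist of the states containing a block of consecutive pairs over which $g-\bar g$ sums to less than $-k^{2/3}$. Hoeffding's inequality gives
$$|S'|/|S|\le k^2\exp\big(-k^{1/3}/(2L^2)\big).$$
By (17), the share of bad periods tends to zero as $k$ grows.

Every other period lies in an interval $[r-k,r]$ with $s_r\notin S'$. On any subinterval of such an interval, $g_t-\bar g$ sums to at least $-k^{2/3}-2L$. A minimal subcover of these intervals covers each date at most twice. Their union within $[0,T)$ therefore splits into at most $2T/k+O(1)$ disjoint subintervals of this kind. For large $k$,
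$$\sum_{t<T}g_t\ge(\bar g-\zeta/4)\,T-O(1).$$

*Part (ii).* Take
$$H=\{(a,b):\ 1-n^{-1/3}\le b<a\},\qquad E=H\cup\{(a,a^-):a\in\mathcal P\}.$$
All losses on $E$ equal $1/2$. Let $S'$ consist of the states containing a pair outside $H$. The size of $H$ is of order $n^{4/3}$, while $|E\setminus H|\le n+1$. So $|S'|/|S|=o(1)$, where $o(1)$ now refers to $n\to\infty$, with $\delta$ then taken close enough to one.

If the pair played at $t$ is outside $H$, then $s_{t+1},\dots,s_{t+k}\in S'$. So either $t$ is bad, or the $k$ preceding pairs all lie in $H$. By (17), at least $(k/(k+1)-o(1))T-O(1)$ periods use a pair in $H$. In each of them the rival earns at least $1-n^{-1/3}$.

By (13), (14) and (15), every price is posted at least $(1-o(1))T/(m(k+1))-O(1)$ times. When $a\le1-n^{-1/3}$, the pair played is outside $H$ and the rival earns $a^-$. The sum of $a^-/m$ over these prices tends to $1/2$. For large $n$, the rival's profit over the first $T$ periods is therefore at least
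$$\Big(\frac{k}{k+1}+\frac1{2(k+1)}-\frac\zeta4\Big)T-O(1).$$

In both parts, the bound holds for every $T\le\tau/(1-\delta)$. Summation by parts converts it into the same bound on average profit, less $O(1-\delta)$ and a tail term of at most $2Le^{-\tau}+o(1)$ as $\delta\to1$. The periods discarded when restarting the clock cost a further $O(1-\delta)$. The total error is below $\zeta$ for $\delta$ close enough to one. □
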